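# A short proof of the simple regret bounds for infinitely many armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a learner who draws arms from an infinite reservoir and must recommend one of them after $n$ samples. Carpentier and Valko (2015) showed that their algorithm SiRI has minimax optimal simple regret, up to a constant or a logarithmic factor according to the tail exponent $\beta$ of the reservoir. We give a short proof of this theorem, for the same algorithm and every $\beta>0$. The proof follows the index of one random arm until it first falls below a fixed level, and it uses only the inequalities of Hoeffding and Markov. Our bound has no iterated logarithms, makes the tuning explicit, and corrects a misprinted rate for $\beta>2$. We also give a short proof of the lower bounds, and we show that the minimax rate for $\beta>2$ is exactly $n^{-1/\beta}$.

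## 1 Introduction

When actions far outnumber samples, a learner has to decide how many actions to examine and how closely to examine each. The *infinitely many armed bandit* of Berry et al. (1997) models this situation by a reservoir of arms, in which a fresh arm is $\varepsilon$-optimal with probability of order $\varepsilon^\beta$. Berry et al. (1997) and Wang et al. (2008) studied the cumulative regret. Carpentier and Valko (2015) studied the *simple regret*, the suboptimality of the final recommendation. Their main theorem says that SiRI attains the optimal rate $\max(n^{-1/2},n^{-1/\beta})$, up to a constant for $\beta<2$ and up to logarithmic factors otherwise.

Their proof, the only one for SiRI that we know, controls all the sampled arms simultaneously. It sorts the arms into dyadic bands and bounds the population of each band. Conditionally on these counts, it controls every empirical mean by a peeling argument. It then inverts the confidence width to cap the pulls in each band, and finally counts the near-optimal arms. The later successive halving methods of Li et al. (2018) and Zhao et al. (2023) need no knowledge of $\beta$. Their guarantees for such problems lose logarithmic factors, so they do not recover the sharp case $\beta<2$.

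In this paper, we replace all of these steps by estimates on one random variable: the number of samples $\tau$ after which the index of a fresh arm first drops below a fixed level. Our results are the following.

- We prove the upper bounds for SiRI in all three regimes, without the iterated logarithms of the original statement (Theorem 2). The whole proof is in Appendices A and B.
- We prove the lower bounds with a union bound and one change of measure (Theorem 1).
- We derive two extensions:
  - a guarantee for SiRI when its number of arms ignores the confidence level;
  - the rate $n^{-1/\beta}$ for $\beta>2$ with a different confidence term, which refutes a conjecture of Carpentier and Valko in that range.

Crossing times of an index are a known tool. The closest work is that of Li, Fan and Hong (2025). For finitely many arms, they bound the pulls of UCB algorithms by crossing times and deduce that the most pulled arm is the best one. Bayati et al. (2020), who study the cumulative regret of the greedy algorithm, use the event that one of many independent arms never falls below a fixed level. We borrow both ideas and add two steps. First, we *truncate* $\tau$, which gives exponential concentration and makes it unnecessary to count near-optimal arms. Second, we average over the reservoir *at a fixed sample size*, which replaces the bands, the peeling and the inversion.

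Without a tail assumption, one can instead compete with a quantile of the reservoir (Aziz et al., 2018; Gong and Sellke, 2023). We do not treat that problem here.

## 2 Setting

**Learning setting.** An arm is a reward distribution $\nu$, with mean $\mu$. In each of $n$ rounds, the learner takes one sample, either from an arm it already holds or from a new arm drawn independently from the reservoir $\tilde{\mathcal L}$. Let $\bar\mu^*$ be the essential supremum of $\mu$ under $\tilde{\mathcal L}$, and call $\Delta=\bar\mu^*-\mu$ the *gap* of the arm. At the end, the learner recommends one of its arms $\widehat k$. Its simple regret is $r_n=\Delta_{\widehat k}$.

**Assumption on the samples.** Both of our assumptions are those of Carpentier and Valko (2015).

**Assumption 1.** *Every arm of the reservoir is supported in $[-C,C]$.*

In particular, $r_n\le 2C$ always holds.

**Assumption on the arm reservoir distribution.**

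**Assumption 2.** *There are $\beta,\tilde E,\tilde E'>0$ and $\tilde B\in(0,1)$ such that $\tilde E x^\beta\le \mathbb P(\Delta<x)\le \tilde E' x^\beta$ for $0\le x\le\tilde B$.*

With $\kappa=\max(\tilde E',\tilde B^{-\beta})$, it follows that
$$\mathbb P(\Delta\le x)\le\kappa x^\beta\qquad\text{for all }x\ge0. \tag{1}$$

A *constant* is a positive number that depends only on $\beta,\tilde E,\tilde E',\tilde B,C$. We write $f\lesssim g$ when $f$ is at most a constant times $g$.

## 3 Main results

We begin with the lower bounds, which fix the rates to aim for. We then recall SiRI and state its guarantee.

### 3.1 Lower bounds

**Theorem 1 (Lower bounds).** *Fix $\beta$, $C$ and $\tilde E\le\tilde E'$. There are a constant $v$ and a reservoir satisfying Assumptions 1 and 2 with these parameters (and some $\tilde B$) such that, for all large $n$, every algorithm has*
$$r_n\ge v\max\big(n^{-1/2},\,n^{-1/\beta}\big)$$
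*with probability larger than $1/3$.*

This is Theorem 1 of Carpentier and Valko (2015). Our proof is in Appendix C.

### 3.2 SiRI and its upper bounds

**The SiRI algorithm.** Let $b=\min(\beta,2)$ and
$$\rho_n=\begin{cases} n^{-1/2} & \text{if }\beta<2,\\ n^{-1/2}\log n & \text{if }\beta=2,\\ (\log(n)/n)^{1/\beta} & \text{if }\beta>2.\end{cases}$$
Given a tuning parameter $A>0$ and a confidence level $\delta\in(0,1)$, set
$$K=\lceil A\rho_n^{-\beta}\rceil,\qquad M=2^{2\lfloor\log_2K\rfloor/b}.$$
With $\log_+=\max(\log,0)$, the confidence term is
$$w(s)=2\sqrt{\frac{C\,L(s)}{s}}+\frac{2C\,L(s)}{s},\qquad\text{where } L(s)=\log_+\frac{M}{s\delta}.$$
The *index* of arm $k$ after $s$ samples is $B_k(s)=\widehat\mu_k(s)+w(s)$, where $\widehat\mu_k(s)$ is the average of these samples. We write $T_k$ for the current number of pulls of arm $k$.

> **Algorithm 1: SiRI** (Carpentier and Valko, 2015)
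>
> 1. Draw $K$ arms from the reservoir and sample each once.
> 2. While budget remains, select an arm $k$ that maximizes $B_k(T_k)$ and sample it until $T_k$ has doubled.
> 3. Recommend an arm $\widehat k$ with the largest $T_k$.

**Discussion.** In the original notation, $K=\bar T_\beta$ and $M=2^{2\bar t_\beta/b}$. The positive part in $L$ matters only where the original index is undefined. Ties are broken arbitrarily. We halt as soon as $n$ samples are used, and the proof is unchanged if the last batch is completed, as in the original pseudocode.

**Main result.** From now on, $\ell=\log(3/\delta)$, so that $\ell>1$.

**Theorem 2 (Upper bounds).** *Under Assumptions 1 and 2, there is a constant $a$ with the following property. For all $n\ge3$, $\delta\in(0,1)$ and $0<A\le a\ell^{1-b}$, with probability at least $1-\delta$, SiRI satisfies*
$$r_n\lesssim(\ell/A)^{1/\beta}\rho_n .$$
*In particular, for $A=a\ell^{1-b}$, the following holds with probability at least $1-\delta$.*

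- *Case $\beta<2$:* $\quad r_n\lesssim \ell\, n^{-1/2}$.
- *Case $\beta>2$:* $\quad r_n\lesssim \ell^{2/\beta}(\log(n)/n)^{1/\beta}$.
- *Case $\beta=2$:* $\quad r_n\lesssim \ell\, n^{-1/2}\log n$.

*Short proof sketch.* Fix a level slightly below $\bar\mu^*$, and let $\tau_k$ be the first sample size at which the index of arm $k$ is under this level. With high probability some arm has $\tau_j=\infty$, and then no arm $k$ is pulled more than $\tau_k$ times. For $m$ of order $n/\ell$, the i.i.d. variables $\min(\tau_k,m)$ add up to less than $n$. The most pulled arm therefore has more than $m$ pulls. Its index had not dropped below the level after $m$ samples, so its gap is small. Appendix B contains the full proof.

**Discussion.** Theorem 2 of Carpentier and Valko (2015) is proved for small $\delta$. Its rates carry the factor $\log(1/\delta)(\log\log(1/\delta))^{96}$, in which $\delta$ is replaced by $\delta/\log n$ when $\beta\ge2$. For $\delta\le e^{-e}$, our $\ell$ is at most twice this factor. Our theorem thus implies theirs, subject to two points about the printed statement.

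First, the rate for $\beta>2$ is printed there as $(n\log n)^{-1/\beta}$, which contradicts Theorem 1. The intended rate is $(\log(n)/n)^{1/\beta}$. This is the order of the quantity $2^{-\bar t_\beta/\beta}$ that their proof reaches, and it is the rate in their Corollary 2.

Second, they leave the value of $A$ to the analysis, and their Appendix B.5 chooses it in terms of $\delta$. We do so explicitly. Our choice decreases with $\ell$ for $\beta>1$ and increases with $\ell$ for $\beta<1$. Unless $\beta=1$, no $A$ independent of $\delta$ yields the stated bounds uniformly in $\delta$ (Appendix D.3).

## 4 Extensions of SiRI

The same argument covers two variants, whose proofs are in Appendix D.

### 4.1 Tuning independently of $\delta$

A fixed $A$ preserves the rates in $n$.

**Corollary 1.** *Under Assumptions 1 and 2, let $A$ be at most a small constant, let $\delta\in(0,1)$, and let $n$ be large enough in terms of $A$ and $\delta$. With probability at least $1-\delta$, SiRI satisfies $r_n\lesssim A^{-1/\beta}\ell^{\gamma}\rho_n$, where $\gamma=1/(2-\beta)$ if $1<\beta<2$ and $\gamma=1/\beta$ otherwise.*

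### 4.2 Removing the logarithm for $\beta>2$

The logarithm in $\rho_n$ arises because SiRI spends about $\log n$ samples even on very poor arms. A confidence term that does not involve $n$ avoids this cost.

**Corollary 2.** *Under Assumptions 1 and 2 with $\beta>2$, run Algorithm 1 with $w(s)=2C\sqrt{\log(2s)/s}$ and $K=\lceil a'n\rceil$, where $a'$ is a small enough constant. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$r_n\lesssim(\ell/n)^{1/\beta}+\ell/\sqrt n .$$

**Discussion.** Together with Theorem 1, this shows that at fixed confidence the minimax rate for $\beta>2$ is $n^{-1/\beta}$. The lower bound $(\log(n)/n)^{1/\beta}$ conjectured by Carpentier and Valko therefore fails for $\beta>2$. The corollary is a reservoir counterpart of a known fact: when $K$ arms have gaps $(i/K)^\alpha$ with $\alpha<1/2$, the best one can be found with $O(K)$ samples (Jamieson et al., 2013; Li, Fan and Hong, 2025).

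**Conclusion.** The guarantee of SiRI follows from the tail of one crossing time. Its three regimes come from a single sum, essentially $\sum_j 2^{j(1-\beta/2)}$, whose terms grow, stay level or decay according to the sign of $2-\beta$. Our bounds do not determine the exact minimax rate at $\beta=2$.

## A Additional notation

The letters $s$ and $m$ always denote powers of two, $1,2,4,\dots$, including in sums. We write $x\wedge y=\min(x,y)$.

Give each arm an infinite i.i.d. sequence of rewards in advance, so that $B_k(s)$ is defined for every $s$. For $\varepsilon>0$, define the *crossing time*
$$\tau_k=\min\{s:\ B_k(s)<\bar\mu^*-2\varepsilon\},\qquad\min\emptyset=\infty .$$
The pairs $(\Delta_k,\tau_k)$ are i.i.d. and do not depend on the order in which the algorithm pulls the arms. We drop the subscript for a generic arm. Unless we condition on $\nu$, probabilities are over both the arm and its rewards.

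Finally, set
$$\lambda_s=\ell+\log_+(M/s),\qquad u_s=\sqrt{\lambda_s/s}.$$
The definition of $M$ and the inequality $\lambda_s\ge\max(1,L(s))$ give
$$M^{b/2}\le K\le 2M^{b/2},\qquad\text{and}\qquad w(s)+s^{-1/2}\lesssim u_s\ \text{ whenever }u_s\le1. \tag{2}$$

## B Full proof of Theorem 2

### B.1 Roadmap

Lemma 1 bounds the probability of a large regret by three terms, each of which concerns one arm. Lemmas 2 and 3 supply the estimates for that arm, and Proposition 1 combines them for an arbitrary $K$. The three regimes of $\beta$ appear only in the last step.

The one result we quote is Hoeffding's inequality (Hoeffding, 1963). Given $\nu$ and $y\ge0$, each of the events $\widehat\mu(s)-\mu\ge y$ and $\widehat\mu(s)-\mu\le-y$ has probability at most $e^{-sy^2/(2C^2)}$.

### B.2 Reduction to a single arm

**Lemma 1.** *For all $\varepsilon,x>0$ and all $m$,*
$$\mathbb P(r_n>x)\le e^{-K\mathbb P(\tau=\infty)}+\exp\Big(\frac{2K\,\mathbb E[\tau\wedge m]-n}{m}\Big)+K\,\mathbb P(\tau>m,\ \Delta>x). \tag{3}$$

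*Proof.* Suppose that

1. some arm $j$ has $\tau_j=\infty$;
2. $\sum_k(\tau_k\wedge m)<n$;
3. every arm with $\tau_k>m$ has $\Delta_k\le x$.

By 1, the largest index is always at least $\bar\mu^*-2\varepsilon$. An arm that reaches $T_k=\tau_k$ is therefore never selected again, so $T_k\le\tau_k$ for all $k$ at the end. The final counts add up to at least $n$, so by 2 they cannot all be at most $m$. Hence $\tau_{\widehat k}\ge T_{\widehat k}>m$, and 3 gives $r_n\le x$.

The three terms of (3) bound the probabilities that 1, 2 and 3 fail. The first comes from independence and the third from a union bound. For the second, Markov's inequality and $e^y\le1+2y$ on $[0,1]$ give
$$\mathbb P\Big(\sum_k(\tau_k\wedge m)\ge n\Big)\le e^{-n/m}\big(\mathbb E\,e^{(\tau\wedge m)/m}\big)^K\le e^{-n/m}\,e^{2K\mathbb E[\tau\wedge m]/m}.\qquad\square$$

### B.3 The crossing time of a single arm

**Lemma 2.** *For all $s$ and all $x\ge4\varepsilon+2w(s)$,*
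$$\mathbb P(\tau>s,\ \Delta>x)\lesssim s^{-\beta/2}e^{-sx^2/(16C^2)}. \tag{4}$$
*Consequently,*
$$\mathbb P(\tau>s)\lesssim\varepsilon^\beta+w(s)^\beta+s^{-\beta/2}. \tag{5}$$

*Proof.* Let $\theta=s/(16C^2)$ and condition on an arm $\nu$ with $\Delta>x$. If $\tau>s$, then
$$\widehat\mu(s)-\mu\ge\Delta-2\varepsilon-w(s)\ge\Delta/2.$$
By Hoeffding's inequality, this has probability at most $e^{-2\theta\Delta^2}\le e^{-\theta x^2}e^{-\theta\Delta^2}$. Averaging over the reservoir proves (4), because by (1),
$$\mathbb E\,e^{-\theta\Delta^2}=\int_0^\infty e^{-y}\,\mathbb P(\theta\Delta^2\le y)\,dy\le\kappa\,\Gamma(1+\beta/2)\,\theta^{-\beta/2}.$$
For (5), take $x=4\varepsilon+2w(s)$ in (4) and add $\mathbb P(\Delta\le x)\le\kappa x^\beta$. $\square$

**Lemma 3.** *There is a constant $D$ such that, if $\varepsilon=D(\ell/K)^{1/\beta}$ is at most $\tilde B$, then $K\,\mathbb P(\tau=\infty)\ge\ell$.*

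*Proof.* Condition on an arm $\nu$ with $\Delta<\varepsilon$. If $\tau<\infty$, then $\widehat\mu(s)-\mu\le-w(s)-\varepsilon$ for some $s$. Since $s(w(s)+\varepsilon)^2\ge4C\log(M/s)+s\varepsilon^2$, Hoeffding's inequality gives
$$\mathbb P(\tau<\infty\mid\nu)\le\sum_s\Big(\frac sM\Big)^{2/C}e^{-s\varepsilon^2/(2C^2)}\lesssim(M\varepsilon^2)^{-2/C}.$$
For the last step, put $y=s\varepsilon^2$ and use $y^{2/C}e^{-y/(2C^2)}\lesssim y^{2/C}\wedge y^{-1}$. The terms with $y\le1$ and those with $y>1$ then form two bounded geometric series.

By (2) and $b\le\beta$, we have $M\varepsilon^2\ge(K/2)^{2/b}D^2K^{-2/\beta}\ge4^{-1/b}D^2$. Choose $D$ so large that the probability above is at most $1/2$ and that $\tilde ED^\beta\ge2$. Then $K\,\mathbb P(\tau=\infty)\ge K\tilde E\varepsilon^\beta/2\ge\ell$. $\square$

### B.4 Upper bound for any number of arms

Define
$$S(m)=\sum_{s\le m}s\,(1\wedge u_s^\beta).$$
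Its first term equals $1$, so $S(m)\ge1$.

**Proposition 1.** *There is a constant $c\le1/2$ such that, if $\ell m\le cn$ and $KS(m)\le cn$, then with probability at least $1-\delta$,*
$$r_n\lesssim(\ell/K)^{1/\beta}+u_m .$$

*Proof.* Take $\varepsilon=D(\ell/K)^{1/\beta}$. We may assume $\varepsilon\le\tilde B$ and $u_m\le1$, since otherwise $r_n\le2C$ proves the claim. Let $x=4\varepsilon+2w(m)+D'u_m$, for a constant $D'$ chosen below. By (2), $x\lesssim\varepsilon+u_m$. It remains to bound each term of (3) by $e^{-\ell}=\delta/3$.

*First term.* This is Lemma 3.

*Second term.* By (5) and (2), $\mathbb P(\tau>s)\lesssim\varepsilon^\beta+(1\wedge u_s^\beta)$. Since $\tau\wedge m=1+\sum_{s<m}s\,\mathbf 1\{\tau>s\}$, we get
$$K\,\mathbb E[\tau\wedge m]\lesssim K\varepsilon^\beta m+KS(m)\lesssim\ell m+KS(m)\le2cn.$$
For $c$ small enough, the left side is at most $n/4$. The second term is then at most $e^{-n/(2m)}\le e^{-\ell}$.

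*Third term.* By (2), $Km^{-\beta/2}\le2(M/m)^{b/2}\le2e^{\lambda_m}$. Also $mx^2\ge D'^2\lambda_m$. Hence (4) gives
$$K\,\mathbb P(\tau>m,\ \Delta>x)\lesssim\exp\Big(\lambda_m-\frac{D'^2\lambda_m}{16C^2}\Big).$$
Since $\lambda_m\ge\ell>1$, a large constant $D'$ makes the left side at most $e^{-\ell}$. $\square$

### B.5 The three regimes

We have
$$S(m)\lesssim\begin{cases}m^{1-\beta/2}\lambda_m^{\beta/2}&\text{if }\beta<2,\\ \lambda_1\log(2m)&\text{if }\beta=2,\\ \lambda_1&\text{if }\beta>2.\end{cases} \tag{6}$$
For $\beta<2$, write $s=2^{-j}m$, use $\lambda_s\le(1+j)\lambda_m$, and note that $\sum_{j\ge0}(1+j)2^{-j(1-\beta/2)}$ converges. For $\beta=2$, each of the $\log_2(2m)$ terms is at most $\lambda_1$. For $\beta>2$, bound the terms with $s\le\lambda_1$ by $s$ and the others by $\lambda_1^{\beta/2}s^{1-\beta/2}$, and sum the two geometric series.

*Proof of Theorem 2.* We will choose $a\le1/2$, and no implicit constant below depends on it. Put $q=(\ell/A)^{1/\beta}\rho_n$, so that the claim is $r_n\lesssim q$. Since $r_n\le2C$, we may assume $q\le c$. Then $A\rho_n^{-\beta}=\ell q^{-\beta}\ge1$, and therefore
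$$(\ell/K)^{1/\beta}\le q,\qquad K\le2A\rho_n^{-\beta}.$$
From $2A\le\ell^{1-b}$ and $\rho_n^\beta\ge n^{-b/2}$ we also obtain
$$\ell/\sqrt n\le q^{\beta/b}\le q\le c,\qquad M\le K^{2/b}\le\ell^{2/b}n.$$
In particular $cn/\ell\ge1$, so there is a power of two $m$ with $cn/(2\ell)<m\le cn/\ell$. The bound on $M$ gives $\lambda_m\lesssim\ell$ and $\lambda_1\lesssim\ell\log n$. In each of the three cases, (6) now yields $S(m)\lesssim\ell^{b-1}n\rho_n^\beta$. Hence
$$KS(m)\lesssim A\ell^{b-1}n\le an.$$
For a small enough constant $a$, Proposition 1 applies. With probability at least $1-\delta$,
$$r_n\lesssim(\ell/K)^{1/\beta}+\sqrt{\lambda_m/m}\lesssim q+\ell/\sqrt n\le2q.\qquad\square$$

## C Full proof of Theorem 1

### C.1 Case $\beta<2$

We exchange the best arms with slightly worse ones, in the spirit of the permutation lower bounds of Simchowitz et al. (2017).

Give each arm a hidden label $U$, uniform on $[0,1]$, and rewards in $\{-C,C\}$ with mean $-G(U)$, where $G(u)=(u/\tilde E)^{1/\beta}\wedge C$. Then $\bar\mu^*=0$ and $\mathbb P(\Delta<x)=\tilde Ex^\beta$ for small $x$, so both assumptions hold. Let $\mathbb P$ be the joint law of the labels and the run of the algorithm.

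Put $x=C/(4\sqrt n)$ and $p=\tilde Ex^\beta/2$, with $n$ so large that $2p\le1$. Let $\phi$ exchange $[0,p)$ and $[p,2p)$ by translation and fix all other points. Let $\mathbb Q$ be the joint law when an arm with label $U$ has mean $-G(\phi(U))$ instead. Since $\phi(U)$ is again uniform and the labels are hidden,
$$\mathbb P(U_{\widehat k}<p)=\mathbb Q(\phi(U_{\widehat k})<p)\le\mathbb Q(U_{\widehat k}\ge p).$$

Given its label, the means $\mu,\mu'$ of an arm under the two laws either coincide or both lie in $[-x,0]$. In the latter case, the Kullback–Leibler divergence of one sample is at most its $\chi^2$ divergence, which is
$$\frac{(\mu-\mu')^2}{C^2-\mu'^2}\le\frac{2x^2}{C^2}=\frac1{8n}.$$
The chain rule gives $\mathrm{KL}(\mathbb P,\mathbb Q)\le1/8$. By Pinsker's inequality, the total variation distance is at most $\sqrt{\mathrm{KL}/2}\le1/4$. Thus $\mathbb P(U_{\widehat k}<p)\le\mathbb P(U_{\widehat k}\ge p)+1/4$, that is, $\mathbb P(U_{\widehat k}\ge p)\ge3/8$. On this event, $r_n\ge G(p)=2^{-1/\beta}C/(4\sqrt n)$. $\square$

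### C.2 Case $\beta\ge2$

Take any reservoir satisfying the assumptions, such as the one above. At most $n$ arms are drawn, so (1) gives $\mathbb P(r_n\le x)\le n\kappa x^\beta$. The right side equals $1/2$ at $x=(2\kappa n)^{-1/\beta}$. $\square$

## D Proofs of the extensions

### D.1 Proof of Corollary 1

For $\beta\le1$, Theorem 2 applies directly. Let $\beta>1$ and $A\le1/2$. For large $n$, we have $K\le2A\rho_n^{-\beta}$, $M\le n$ and $\lambda_1\le2\log n$. Let $m$ be the largest power of two not exceeding $cn/\ell$ if $\beta\ge2$, and not exceeding $cn\,\ell^{-\beta/(2-\beta)}$ if $1<\beta<2$.

In both cases $\ell m\le cn$ and $\lambda_m\lesssim\ell$. By (6), $KS(m)\lesssim An$, so Proposition 1 applies when $A$ is small. If $1<\beta<2$, then $u_m\lesssim\ell^{1/(2-\beta)}n^{-1/2}$. If $\beta\ge2$, then $u_m\lesssim\ell/\sqrt n\le\rho_n$ for large $n$. Adding $(\ell/K)^{1/\beta}\le(\ell/A)^{1/\beta}\rho_n$ gives the claim. $\square$

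### D.2 Proof of Corollary 2

Lemmas 1 and 2 hold for any nonnegative $w$. Lemma 3 holds for the new $w$, because its union bound becomes $\sum_s(2s)^{-2}=1/3$. Take $\varepsilon=D(\ell/K)^{1/\beta}$. As before, we may assume $\ell\le a'n$ and $\varepsilon\le\tilde B$. Choose $m$ with $a'n/(2\ell)<m\le a'n/\ell$.

Since $\beta>2$, the series $\sum_s s\,(w(s)^\beta+s^{-\beta/2})$ converges. By (5), $K\,\mathbb E[\tau\wedge m]\lesssim\ell m+K\le3a'n$, with an implicit constant independent of $a'$. For small $a'$, the first two terms of (3) are therefore each at most $e^{-\ell}$.

Next, $Km^{-\beta/2}\le K/m\le4\ell$. By (4), the third term is at most $e^{-\ell}$ for $x=4\varepsilon+2w(m)+D'\sqrt{\ell/m}$, with $D'$ a large constant. Finally, $w(m)\lesssim m^{-1/\beta}$, so $x\lesssim(\ell/n)^{1/\beta}+\ell/\sqrt n$. $\square$

### D.3 Why the tuning depends on $\delta$

Fix $A$. We show that, for $\beta\ne1$, no bound of order $\ell\rho_n$ holds for all large $n$ uniformly in $\delta$, even with the additional iterated logarithms of the original statement.

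**Case $\beta<1$.** Let $x=(\log(1/\delta)/(4\kappa K))^{1/\beta}$. For large $n$, all $K$ gaps exceed $x$ with probability at least
$$(1-\kappa x^\beta)^K\ge e^{-2\kappa Kx^\beta}=\sqrt\delta>\delta.$$
Any valid bound is thus at least of order $(\log(1/\delta)/A)^{1/\beta}\rho_n$, and the exponent $1/\beta$ exceeds $1$.

**Case $\beta>1$.** Break ties in the recommendation uniformly at random. The ratio $n/K$ tends to infinity, and the quotient of its consecutive values tends to $1$. Hence infinitely many $n$ satisfy $3m/2\le n/K\le2m$ for some power of two $m$. For such $n$, take $\delta=e^{-3m}$.

For $s\le m$ we have $L(s)>2m$, so $w(s)-w(2s)\ge CL(s)/s>2C$. SiRI therefore always selects a least pulled arm, and it ends with at least $\lfloor K/2\rfloor$ arms tied at $2m$ pulls. By (1),
$$\mathbb P(r_n\le x)\le \frac{K\kappa x^\beta}{\lfloor K/2\rfloor}\lesssim x^\beta .$$
So the regret exceeds a constant with probability at least $1/2$, whereas $\ell\rho_n\lesssim n\rho_n^{\beta+1}/A$ tends to zero at a polynomial rate. $\square$
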